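# FINITE-RANK INTERACTION MODELS AND THEIR CONVERGENCE RATES IN DESIGNED EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression functions of $d$ covariates which are sums of $r$ products of univariate functions, and so may contain interactions of every order. The function is assumed to be bounded by 1 and to have, in each covariate, an $m$th derivative of $L^2$-norm at most 1. Nothing is assumed about the individual products. We construct a randomized design, fixed before any response is seen, and an estimate computable in time polynomial in $d$ and the sample size $N$. Once $N$ exceeds a polynomial in $d$ and $r$, the mean integrated squared error is at most $Cd(r/N)^{2m/(2m+1)}$, where $C$ depends only on $m$ and the noise variance. For normal errors and such $N$, this order cannot be improved by any estimate, even with a sequential design and unlimited computation. The result extends to tensor trains of low rank. With independent uniform design points, a polynomial-time estimate with a comparable guarantee would learn noisy parities.

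*Key words and phrases.* Curse of dimensionality, minimax rate, split-plot design, tensor train.

## 1. Introduction

Suppose that responses are generated by

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where the experimenter chooses the points $\mathbf x_i\in[0,1]^d$, and the errors are i.i.d. with mean 0 and variance $\sigma^2$. If $f$ is only known to have $m$ derivatives, the best rate for the integrated squared error is $N^{-2m/(2m+d)}$ [Stone (1982)]. If $f$ is additive, it is $N^{-2m/(2m+1)}$ for each of the $d$ components [Stone (1985)]. The purpose of interaction models is to keep the second rate without requiring additivity.

Chen (1991) pursued this goal with interaction splines. He defined his model space through finite sums of products of univariate Sobolev functions, a form also advocated by Breiman (1991), and stated the rate $N^{-2m/(2m+1)}$ for penalized least squares on a full grid when $2m>d$. However, the last integral in his proof diverges as soon as it involves two variables. Lin (2000) showed that on the completed tensor product space, with random design and $s$-factor interactions, the optimal rate is $\{(\log N)^{s-1}/N\}^{2m/(2m+1)}$. Moreover, a full grid has at least $2^d$ points. One may therefore still ask whether sums of products, with interactions of all orders, can be estimated at the additive rate without an exponential cost in either data or computation.

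We show that they can, under a suitable design. For bounded sums of $r$ products with $m$ derivatives in each covariate, normal errors, and $N$ above a polynomial in $d$ and $r$, the minimax risk has order

$$d\,(r/N)^{2m/(2m+1)},\tag{2}$$

and a polynomial-time estimate attains it. No logarithm is lost, and the constants are free of $d$ and $r$. We need no bound on mixed derivatives and no relation between $m$ and $d$. The products may be nearly collinear, may nearly cancel, and may be concentrated on small sets.

The univariate exponent for sums of products is known. Kanagawa et al. (2016) obtained it for a Bayes estimate, without a bound on the running time. Suzuki et al. (2016) obtained it by alternating minimization, assuming incoherent components and a good starting point. Bachmayr, Dahmen, DeVore and Grasedyck (2014) recovered a single product from noiseless evaluations. Cross approximation [Oseledets and Tyrtyshnikov (2010)] handles higher ranks, but its error bounds under noise involve the conditioning of selected submatrices [Qin et al. (2022)].

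The methods closest to ours are those of Nouy (2019) and Haberstich, Nouy and Perrin (2021). They freeze some covariates, vary the others, and build nested principal subspaces. The quasi-optimality theorem in the latter paper assumes that the empirical subspaces are nearly as good as the true ones, and its constants grow exponentially with the depth of the nesting. Our Procedure B follows their scheme, which is a sampled form of the tensor train decomposition of Oseledets (2011). Related sweeps appear in Kushilevitz and Mansour (1993) and, for quantum states, in Bakshi et al. (2024).

Two further ideas are needed to reach (2). First, an important direction may be visible only at rare values of the frozen covariates. We show that a bounded number of split-plot designs, with very different plot sizes, finds all such directions with no logarithmic loss. Second, giving each covariate its own $N/d$ observations wastes a factor of $d$ in sample size. We let more and more covariates vary together, and show that each round halves the number of covariates in which any part of $f$ remains unexplained, apart from a small remainder.

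Section 2 gives the model, the design and the estimate. Section 3 contains the results, and Section 4 completes the proofs.

## 2. Finite-rank interaction models

Write $\|\cdot\|$ for the $L^2$-norm under the uniform distribution. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and a prime denotes transposition. The orthogonal projection onto $V$ is $P_V$. If $V$ consists of functions of some of the covariates, then $P_V$ acts on those covariates only.

For $u\subset\{1,\dots,d\}$, let $\operatorname{rank}_u f$ be the least number of terms in a representation $f=\sum_j a_j(\mathbf x_u)b_j(\mathbf x_{u^c})$ with square integrable factors. Fix an integer $m\ge1$. For $d\geq 2$ and $1\le r\le R$, let $\mathcal F(r,R)$ consist of the functions satisfying, for every $k$,

$$|f|\le1,\qquad \|\partial^m f/\partial x_k^m\|\le1,\qquad \operatorname{rank}_{\{k\}}f\le r,\qquad \operatorname{rank}_{\{1,\dots,k\}}f\le R .$$

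Thus each covariate acts through at most $r$ unknown univariate functions, and $R$ limits the way in which they are combined.

The rank conditions hold with $R=r$ for every sum $\sum_{j\le r}\prod_k\phi_{jk}(x_k)$, however the covariates are ordered. They hold with $r=R=q+1$ for a polynomial of degree $q$ in an additive function. They hold with $r=R=q^2$ for a tensor train, that is, a scalar-valued product $\Phi_1(x_1)\cdots\Phi_d(x_d)$ of matrices with at most $q$ rows and columns.

Fix $\eta\in(0,1)$ and put

$$T=\lceil7/\eta\rceil,\qquad \Lambda=\lceil N^{1/T}\rceil,\qquad \tau=1+\sigma^2 .$$

Constants $c,C$ depend only on $m,\sigma,\eta$. If $d^4R^8>N$, or if $N$ is below a sufficiently large constant $N_0(m,\eta)$, we set $\hat f=0$. Otherwise the estimate is built from three procedures.

**Procedure A: a principal subspace.** A *plot* is a group of observations sharing a random setting $\zeta$, such as the values of some frozen covariates. A *ladder of order $n$*, where $1\le n\le N$, has $T$ levels. Level $t$ has $M_t=\min(\Lambda^t,n)$ plots, each with six batches of $s_t=\lceil n/M_t\rceil$ observations. The first batch may be smaller. The settings are i.i.d., and the batches are independent given the settings. Since $n\le M_ts_t\le2n$, a ladder has at most $12Tn$ observations. Also $M_T=n$.

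To each setting is attached an unknown matrix $G=G(\zeta)$ with $D$ rows and $|G|\le1$. Its number of columns may be huge and may depend on $\zeta$. We seek a small subspace of $\mathbb R^D$ which nearly contains these columns. The plots must have two properties.

**(A1)** The first batch yields a matrix $\Psi$ with at most $\psi$ orthonormal columns, $\psi\ge1$, such that
$$E(|G-G\Psi\Psi'|^2\mid\zeta)\le\kappa/s_t+\delta(\zeta),\qquad \delta\ge 0.$$

**(A2)** Given $\zeta$ and $\Psi$, the other observations yield independent unbiased estimates $Z$ of $G\Psi$, with $\operatorname{var}\langle Z,U\rangle\le\tau|U|^2$ for every matrix $U$.

Given a rank $\rho\le N$, start with $V_0=\{0\}$. At level $t$, let

$$A_j=M_t^{-1/2}(I-P_{V_{t-1}})G(\zeta_j)\Psi_j,\qquad j=1,\dots,M_t.$$

The average of $M_t^{-1/2}(I-P_{V_{t-1}})Z$ over a batch of plot $j$, or over part of one, estimates $A_j$. Carry out three steps.

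1. Let $b=\lceil16\log N\rceil$. Cut each of batches 2 and 3 into $b$ groups of size $\lfloor s_t/b\rfloor$. Pair the groups across the two batches, and take the inner product of the two estimates of $A_j$ in each pair. The score of the plot is the median of these $b$ numbers, or 0 if $s_t<b$.
2. Select the $Q=\rho^2\Lambda^2$ plots of highest score, or all plots if there are fewer. Place their matrices $A_j$ side by side to form $A$. Batches 4, 5 and 6 give estimates $A^{(1)},A^{(2)},A^{(3)}$ of $A$.
3. Let $W$ project onto the $\rho$ leading eigenvectors of the symmetric part of $A^{(1)\prime}A^{(2)}$, with $W=I$ if $A$ has at most $\rho$ columns. Let $V_t$ be the sum of $V_{t-1}$ and the column space of $A^{(3)}W$.

The output $V_T$ has dimension at most $T\rho$. The use of medians is due to Nemirovsky and Yudin (1983), and screening before principal component analysis follows Johnstone and Lu (2009).

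**Procedure B: cofactor spaces.** Here we observe a function $h$ of $p\le d$ variables, with $|h|\le1$, and have a budget of $s\le N$ observations. Put $n=\lfloor s/(24Td)\rfloor$. For each $j<p$ the design has two ladders of order $n$. In the first, $(x_{j+1},\dots,x_p)$ is the setting and $(x_1,\dots,x_j)$ is drawn afresh for each observation. In the second, the roles are exchanged. All draws are uniform.

Suppose that spaces $S_1,\dots,S_p$ of univariate functions are given. Let $L_0$ be the constants. Having found $L_{j-1}$, let $v$ be a column vector of orthonormal basis functions for $L_{j-1}\otimes S_j$. Apply Procedure A to the first ladder with

$$\rho=R,\qquad G=\int v\,h\,dx_1\cdots dx_j,\qquad \Psi=1,\qquad Z=y\,v(x_1,\dots,x_j).$$

This gives $L_j\subset L_{j-1}\otimes S_j$. The other ladders similarly give $\tilde L_j\subset S_j\otimes\tilde L_{j+1}$ for $j=p,\dots,2$, starting from the constants $\tilde L_{p+1}$. The output is

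$$H_k=L_{k-1}\otimes\tilde L_{k+1}\subset\bigotimes_{l\ne k}S_l,\qquad k=1,\dots,p.$$

If $n=0$, we put $H_k=\{0\}$. In either case $\dim H_k\le T^2R^2$.

**Procedure C: the estimate.** Let $g_0$ be the power of 2 in $[d,2d)$. We perform rounds indexed by $g=g_0,g_0/2,\dots,1$. Put

$$n_g=\lfloor c_0Ng^{-1-1/(6m)}\rfloor,\qquad K_g=m\big\lceil (N/r)^{1/(2m+1)}g^{-1/(3m)}\big\rceil,\tag{3}$$

where $c_0=c_0(m,\eta)$ is so small that $\sum_g12Tgn_g\le N/2$. Since $d^4\le N$ and $N\ge N_0$, every $n_g$ is at least 1.

Round $g$ uses a ladder of order $n_g$. A setting consists of a uniform point $\mathbf z\in[0,1]^d$ and an independent coloring of the covariates, each of which receives one of $g$ colors independently and uniformly. The six batches of a plot are run separately for each color class $u$, with the covariates outside $u$ frozen at $\mathbf z_{u^c}$. The first batch follows the design of Procedure B in the variables $\mathbf x_u$, taken in their original order. In the other five, the points $\mathbf x_u$ are i.i.d. uniform. The round therefore uses at most $12Tgn_g$ observations.

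We maintain univariate spaces $S_1,\dots,S_d$, initially $\{0\}$. Fix a covariate $k$. In a given plot, let $u$ be its color class and let $h=f(\cdot,\mathbf z_{u^c})$. Let $e(x_k)$ be the vector of the first $K_g$ orthonormal Legendre polynomials, and let $\phi$ be a vector of orthonormal basis functions for $\bigotimes_{l\in u\setminus\{k\}}S_l$. An empty tensor product means the constants. Define

$$G(\zeta)=\int e(x_k)\,\phi(\mathbf x_{u\setminus\{k\}})'\,h(\mathbf x_u)\,d\mathbf x_u .\tag{4}$$

Procedure B, applied to the first batch, gives $H_k$. Write an orthonormal basis of $H_k$ as $\Psi'\phi$, and put $Z=y\,e\,(\Psi'\phi)'$. Procedure A with $\rho=r$ now returns a space of polynomials in $x_k$. When this has been done for every $k$, add each of these spaces to the corresponding $S_k$. There are $O(\log N)$ rounds, so $\dim S_k\le R\Lambda$ throughout.

After the last round, apply Procedure B to $f$ itself with a budget of $\lfloor N/4\rfloor$ new observations. Take a further $\lfloor N/4\rfloor$ i.i.d. uniform points. For each member $\varphi$ of an orthonormal basis of $S_1\otimes H_1$, estimate its coefficient by the average of $y\varphi(\mathbf x)$ over these points. The resulting series is $\hat f$.

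The design has at most $N$ points. It depends on $N,d,m,\eta$, but not on $r$, $R$ or the responses. The matrix (4) and the vector $\phi$ are never formed: the bases of $L_j$, $\tilde L_j$ and $H_k$ are evaluated recursively by matrix multiplication. Hence $\hat f$ is computed by a number of arithmetic operations and symmetric eigendecompositions, of matrices of polynomial size, which is polynomial in $N$ and $d$. This is the sense in which we use "polynomial time."

## 3. Convergence rate

The following bound also covers functions outside the model. The expectation is over the design and the errors.

**THEOREM 1.** *Let $N,d\ge2$ and $1\le r\le R$. For every measurable $f$ with $|f|\le1$,*

$$E\|\hat f-f\|^2\le C\left\{d\Big(\frac rN\Big)^{2m/(2m+1)}+\frac{d^4R^8}{N^{1-\eta}}+d^2\inf_{f^*\in\mathcal F(r,R)}\|f-f^*\|^2\right\},\tag{5}$$

*where $C$ depends only on $m$, $\sigma$ and $\eta$.*

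**PROOF.** The bound is trivial in the cases where we set $\hat f=0$. Otherwise fix $f^*\in\mathcal F(r,R)$ and put $\Delta=\|f-f^*\|$. Let $F_{k,g}=I-P_{S_k}$ at the start of round $g$, so that $F_{k,g/2}$ is its value at the end. We show in Section 4 that

$$E\Big\langle f,\;F_{k,g/2}\prod_{l\ne k}\big(I-g^{-1}F_{l,g}\big)f\Big\rangle\le\Gamma_g,\tag{6}$$

where

$$\Gamma_g=C\Big\{d\Delta^2+K_g^{-2m}+\frac{rK_g+d^2R^8\Lambda^7}{n_g}\Big\}.$$

For any realization of the data, the projections $F_{k,g}$ all commute, since those with the same $k$ are nested and the others act on different covariates. Decompose $L^2$ into their finitely many joint eigenspaces. Give each eigenspace a mass $\mu$ equal to the squared norm of the component of $f$ in it. Each $F_{k,g}$ then becomes a function with values 0 and 1. Let $\nu_g=\sum_kF_{k,g}$.

For the final spaces $S_k$, put $P=\prod_kP_{S_k}$. Since $\nu_{g_0}\le d\le g_0$,

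$$\|f-Pf\|^2=\mu(\nu_{1/2}>1/2)\le\sum_g\mu(\nu_g\le g,\ \nu_{g/2}>g/2).$$

Note that $F_{k,g/2}=1$ implies $F_{k,g}=1$. On the set $\{\nu_g\le g,\ \nu_{g/2}>g/2\}$ we therefore have, with $0^0=1$,

$$\sum_kF_{k,g/2}\prod_{l\ne k}(1-F_{l,g}/g)=\nu_{g/2}(1-1/g)^{\nu_g-1}\ge\frac g2(1-1/g)^{g-1}\ge\frac g6 .$$

The left side is nonnegative everywhere. By (6) and (3),

$$\begin{aligned}
E\|f-Pf\|^2&\le\sum_g\frac{6d}{g}\Gamma_g\\
&\le C\sum_g\Big\{\frac{d^2\Delta^2}{g}+d\Big(\frac rN\Big)^{2m/(2m+1)}\big(g^{-1/3}+g^{-1/(6m)}\big)+\frac{d^3R^8\Lambda^7g^{1/(6m)}}N\Big\}.
\end{aligned}$$

Here $g$ runs over powers of 2 below $2d$, and $\Lambda^7\le CN^\eta$. So this sum has the order required in (5).

Finally, Lemma 4 below gives

$$E\|Pf-P_{S_1\otimes H_1}f\|^2\le C(d\Delta^2+d^2R^4\Lambda^5/N).$$

There are at most $T^2R^3\Lambda$ coefficients in $\hat f$. Given the spaces, each is unbiased with variance at most $\tau/\lfloor N/4\rfloor$. Adding the three errors and taking the infimum over $f^*$ proves (5). □

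In a *sequential design*, each point may depend on the earlier observations and on independent randomization.

**THEOREM 2.** *Suppose that the errors are normal, $\sigma>0$, $d\ge2$ and $N\ge d^3r^{2m+2}$. For every sequential design and every estimate $\tilde f$, there is a sum of $r$ products $f\in\mathcal F(r,r)$ such that*

$$E\|\tilde f-f\|^2\ge c\,d\,(r/N)^{2m/(2m+1)},$$

*where $c>0$ depends only on $m$ and $\sigma$.*

Take $\eta=1/(4m+2)$. The ratio of the second term in (5) to the first is then at most $d^3R^8N^{-1/(4m+2)}$, and the two theorems give our main conclusion.

**COROLLARY 1.** *Suppose that the errors are normal, $\sigma>0$ and $N\ge(d^3R^8)^{4m+2}$. The minimax risk on $\mathcal F(r,R)$, over all sequential designs and all estimates, has order (2), with constants depending only on $m$ and $\sigma$. The same holds on the sums of $r$ products in $\mathcal F(r,R)$. The nonsequential design and polynomial-time estimate of Section 2 attain this order.*

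**COROLLARY 2.** *For normal errors with $\sigma>0$, a single nonsequential design and polynomial-time estimate satisfy (5) for all $r\le R$ simultaneously.*

**PROOF.** We use the usual validation argument. Compute $\hat f$ from $\lfloor N/2\rfloor$ observations for every $r\le R\le N$, and truncate each candidate to $[-1,1]$. Using the remaining $N_1$ points, taken i.i.d. uniform, choose the candidate $\hat h$ with the least residual sum of squares.

Condition on the candidates. Let $J(h)$ be the residual sum of squares of $h$ minus that of $f$. Since $|h-f|\le2$,

$$E\exp\{-J(h)/(4\sigma^2)\}=\Big(\int e^{-(h-f)^2/(8\sigma^2)}\Big)^{N_1}\le \exp\{-cN_1\|h-f\|^2\}.$$

Summing over the candidates gives $E\exp\{cN_1\|\hat h-f\|^2-J(\hat h)/(4\sigma^2)\}\le N^2$. Also $EJ(\hat h)\le N_1\min_h\|h-f\|^2$. By Jensen's inequality,

$$E\|\hat h-f\|^2\le C\{\min_h\|h-f\|^2+(\log N)/N\}.$$

Now apply Theorem 1. For $R>N$ the bound is trivial. □

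Both the nonlinearity of the estimate and the choice of design matter. In the problem of *learning parity with noise*, one sees i.i.d. pairs $(\xi,b)$, where $\xi$ is uniform on $\{-1,1\}^d$ and $b$ equals $\prod_{k\in u}\xi_k$ with its sign flipped independently with probability $1/4$. The task is to find $u$. It is widely conjectured that this cannot be done in polynomial time; see Blum, Kalai and Wasserman (2003).

**THEOREM 3.** *(i) If the design does not depend on the responses and $N\le2^{d-1}$, then every estimate which is linear in the responses has maximum risk at least $cd^{-2m}$ on $\mathcal F(1,1)$.*

*(ii) Let the design points be i.i.d. uniform and the errors normal with $\sigma>0$. Suppose that some estimate can be computed and evaluated in time polynomial in $N$ and $d$, and has risk $O(d^{\gamma_1}N^{-\gamma_2})$ uniformly on $\mathcal F(1,1)$, for constants $\gamma_1,\gamma_2>0$. Then parity with noise can be learned in randomized polynomial time, in the same model of computation.*

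Part (i) applies to interaction splines whose smoothing parameters are chosen in advance. When $N$ is a sufficiently high power of $d$, their maximum risk exceeds (2) by a power of $N$.

Corollary 1 may be read as a form of Stone's (1985) dimensionality reduction principle. The risk is that of $d$ univariate problems with $r$ curves each. The order of the interactions plays no role, and $R$ affects only the sample size at which this behavior is guaranteed. Interpretability is also retained. Since $\hat f$ is a tensor train with polynomial entries, any main effect or interaction is obtained by integrating or centering its factors. The squared errors of all $2^d$ components sum to $\|\hat f-f\|^2$.

We do not claim that the threshold on $N$ is sharp, and our constants are large. The estimate is a tensor train and need not itself be a sum of $r$ products.

## 4. Technical details

Write $B\preccurlyeq B^*$ if $B^*-B$ is nonnegative definite. We use the matrix Chernoff inequality [Tropp (2012)]: if $Y_1,\dots,Y_M$ are independent $\rho\times\rho$ symmetric matrices with $0\preccurlyeq Y_j\preccurlyeq aI$ and $EY_j=I$, then $(M/2)I\preccurlyeq\sum_jY_j$ except with probability at most $\rho e^{-M/(8a)}$.

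The first lemma combines this with the trimming argument of Dunagan and Vempala (2004).

**LEMMA 1.** *Let $X=X(\zeta)$ be nonnegative definite, of order at most $\rho\le N$ and with trace at most 1. For every $M\ge1$ there is a nonrandom set $\mathcal Z$ of settings with $\Pr(\zeta\notin\mathcal Z)\le C\rho^2(\log N)^2/M$ such that $M$ independent copies of $X$ satisfy*

$$E(X1_{\mathcal Z})\preccurlyeq\frac2M\sum_jX_j+\frac IN$$

*with probability at least $1-1/N$.*

**PROOF.** Put $\lambda=M/(48\log N)$. If $\lambda<1$, take $\mathcal Z$ empty. Otherwise let $\mathcal Y_0$ contain all settings, and define

$$\Sigma_i=I/N+E(X1_{\mathcal Y_i}),\qquad\mathcal Y_{i+1}=\mathcal Y_i\cap\{\operatorname{tr}\Sigma_i^{-1}X\le\lambda\}.$$

By Markov's inequality, each step removes probability at most $\rho/\lambda$. The $\Sigma_i$ decrease, and $N^{-\rho}\le\det\Sigma_i\le2^\rho$. The determinant is at least halved whenever $\Sigma_i\preccurlyeq2\Sigma_{i+1}$ fails. So this relation holds for some $i\le\rho\log_2(2N)$.

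Take $\mathcal Z=\mathcal Y_{i+1}$ and $\Sigma=\Sigma_{i+1}$. The matrices

$$Y_j=\Sigma^{-1/2}\{I/N+X_j1_{\mathcal Z}(\zeta_j)\}\Sigma^{-1/2}$$

have mean $I$ and norm at most $1+2\lambda\le3\lambda$. The Chernoff inequality gives the claim, with exceptional probability at most $\rho N^{-2}$. □

**LEMMA 2.** *Let $A$ be a $D\times q$ matrix at Frobenius distance $\beta$ from the matrices of rank at most $\rho$. Let $A^{(i)}=A+\Xi_i$, $i=1,2,3$, where the $\Xi_i$ are independent and centered, with $\operatorname{var}\langle\Xi_i,U\rangle\le v|U|^2$ for all $U$. With $W$ as in Procedure A,*

$$E|A-A^{(3)}W|^2\le2\beta^2+Cv(\rho D+q^2).$$

**PROOF.** Put $\alpha=|A(I-W)|$. Then $|A-A^{(3)}W|^2=\alpha^2+|\Xi_3W|^2$, and $E|\Xi_3W|^2\le v\rho D$. If $q\le\rho$, then $\alpha=0$ and we are done.

Otherwise let $W_*$ project onto the $\rho$ leading right singular vectors of $A$, and let $P$ project onto the column space of $A$. We have $\langle A^{(1)\prime}A^{(2)},W_*-W\rangle\le0$ by the choice of $W$. Also $|A(W_*-W)|\le\alpha+\beta\le2\alpha$. Hence

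$$\begin{aligned}
\alpha^2-\beta^2&=\langle A'A,W_*-W\rangle\le\langle A'A-A^{(1)\prime}A^{(2)},W_*-W\rangle\\
&\le2\alpha(|P\Xi_1|+|P\Xi_2|)+\sqrt{2\rho}\,|\Xi_1'\Xi_2|.
\end{aligned}$$

It follows that

$$\alpha^2\le2\beta^2+4(|P\Xi_1|+|P\Xi_2|)^2+2\sqrt{2\rho}\,|\Xi_1'\Xi_2|.$$

Now $E|P\Xi_i|^2\le vq^2$. Each entry of $\Xi_1'\Xi_2$ has second moment at most $v^2D$, so $E|\Xi_1'\Xi_2|\le vq\sqrt D$. Finally, $2q\sqrt{\rho D}\le q^2+\rho D$. □

**LEMMA 3.** *Assume (A1) and (A2). Suppose that a subspace $S\subset\mathbb R^D$ of dimension at most $\rho$ satisfies $E|(I-P_S)G|^2+E\delta\le\omega$. Then, for a setting $\zeta$ independent of the ladder,*

$$E|(I-P_{V_T})G(\zeta)|^2\le C\Theta,\qquad\text{where}\quad\Theta=\omega+\frac{\rho D+\rho^2\Lambda^2\kappa+\rho^4\psi^2\Lambda^5}{n}.$$

**PROOF.** Apply Lemma 1 to $X=P_SGG'P_S$, viewed as an operator on $S$, with $M=M_t$. Call the resulting set $\mathcal Z_t$, and let $\mathcal Z_0$ be empty. Put

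$$\epsilon_t=E\{|(I-P_{V_t})G(\zeta)|^2\,1_{\mathcal Z_t}(\zeta)\},$$

so that $\epsilon_0=0$. We shall show that

$$\epsilon_t\le C(\epsilon_{t-1}+\Theta).\tag{7}$$

This suffices, because $T$ is a constant and $\Pr(\zeta\notin\mathcal Z_T)\le C\rho^2(\log N)^2/n\le C\Theta$.

Fix $t$, and write $M=M_t$ and $G_j=G(\zeta_j)$. Let

$$Y=M^{-1}\sum_j|(I-P_{V_t})G_j|^2\le1.$$

Take the trace of the inequality in Lemma 1 against $P_S(I-P_{V_t})P_S$. Use the triangle inequality to pass between $G$ and $P_SG$ on both sides. Allowing for the exceptional event, we obtain

$$\epsilon_t\le8EY+10\omega+(2\rho+1)/N.\tag{8}$$

It remains to bound $EY$. Call a plot *common* if its setting lies in $\mathcal Z_{t-1}$, and *rare* otherwise. Since $V_{t-1}$ is independent of level $t$, the quantity

$$Y_0=M^{-1}\sum_{j\ \mathrm{common}}|(I-P_{V_{t-1}})G_j|^2$$

has expectation $\epsilon_{t-1}$. By Pythagoras' theorem and $V_{t-1}\subset V_t$,

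$$Y\le Y_0+\frac1M\sum_{j\ \mathrm{rare}}|G_j-G_j\Psi_j\Psi_j'|^2+\sum_{\substack{j\ \mathrm{rare},\\ \mathrm{unselected}}}|A_j|^2+|A-A^{(3)}W|^2.\tag{9}$$

*The second term.* The number of rare plots is binomial. Its mean is at most $C\rho^2\Lambda(\log N)^2\le Q/4$, by Lemma 1 and $N\ge N_0$. It therefore exceeds $Q$ with probability at most $e^{-Q/2}\le1/N$. By (A1), the second term of (9) has expectation at most $Q\kappa/n+\omega$.

*The third term.* Put $v=2b\tau/n$ and $\theta=6v\sqrt{D\psi}$. Condition on $V_{t-1}$, the settings and the $\Psi_j$. If $s_t\ge b$, each inner product in step 1 has mean $|A_j|^2$ and variance at most $2v|A_j|^2+v^2D\psi$. By Chebyshev's inequality, it lies in

$$\big[\tfrac12|A_j|^2-\theta,\ \tfrac32|A_j|^2+\theta\big]\tag{10}$$

with probability at least $3/4$. By Hoeffding's inequality, the score lies in (10) except with probability $e^{-b/8}\le N^{-2}$. If $s_t<b$, then $|A_j|^2\le1/M\le b/n\le\theta$, and the score 0 lies in (10).

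Thus, except with probability $2/N$, all scores satisfy (10) and there are at most $Q$ rare plots. On this event, the unselected rare plots $j$ can be matched to distinct selected common plots $j^*$. Comparing their scores gives $|A_j|^2\le3|A_{j^*}|^2+4\theta$. The third term of (9) is then at most $3Y_0+4Q\theta$. It is always at most 1, and

$$Q\theta\le C(D+Q^2b^2\psi)/n\le C\Theta.$$

*The fourth term.* Condition also on the selection. The matrix $A$ has at most $Q\psi$ columns, and Lemma 2 applies with $v=\tau/n$. Replacing each $G_j$ by $P_SG_j$ turns $A$ into a matrix of rank at most $\rho$. Hence $\beta^2\le M^{-1}\sum_j|(I-P_S)G_j|^2$, which has expectation at most $\omega$. The fourth term therefore has expectation at most $C\Theta$.

Together these bounds give $EY\le4\epsilon_{t-1}+C\Theta$, and (7) follows from (8). □

**LEMMA 4.** *In Procedure B, suppose that $\dim S_l\le R\Lambda$ for all $l$. Let $h^*$ satisfy $\operatorname{rank}_{\{1,\dots,j\}}h^*\le R$ for all $j<p$. Then, for every $k$,*

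$$E\Big\|\Big(\prod_{l\ne k}P_{S_l}-P_{H_k}\Big)h\Big\|^2\le C\Big\{d\|h-h^*\|^2+\frac{d^2R^4\Lambda^5}{s}\Big\}.$$

**PROOF.** If $n=0$, then $s<24Td$ and the bound is trivial. Otherwise $n\ge s/(48Td)$.

Condition on $L_{j-1}$. Bessel's inequality gives $|G|\le1$. Property (A1) holds with $\psi=1$ and $\kappa=\delta=0$. Property (A2) follows from orthonormality and $E(y^2\mid\mathbf x)\le\tau$. If $h$ is replaced by $h^*$, the vectors $G(\zeta)$ lie in a fixed space of dimension at most $R$. By Bessel's inequality we may thus take $\omega=\|h-h^*\|^2$. Since $D\le TR^2\Lambda$, Lemma 3 gives

$$E\|(P_{L_{j-1}}P_{S_j}-P_{L_j})h\|^2\le C\{\|h-h^*\|^2+R^4\Lambda^5/n\}.\tag{11}$$

The same holds for the $\tilde L_j$, since a set and its complement have the same rank.

Pass from $\bigotimes_{l\ne k}S_l$ to $H_k$ by introducing $L_1,\dots,L_{k-1}$ and then $\tilde L_p,\dots,\tilde L_{k+1}$, one at a time. This gives a decreasing chain of $p$ subspaces. The differences of successive projections are mutually orthogonal, and each is dominated by a projection of the kind in (11). Summing the $p-1$ bounds proves the lemma. □

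**PROOF OF (6).** Condition on the earlier rounds, and consider the matrix $G$ in (4). Again $|G|\le1$ and (A2) follow from orthonormality.

For almost every $\mathbf z$, the function $h^*=f^*(\cdot,\mathbf z_{u^c})$ satisfies the rank condition of Lemma 4, and $E\|h-h^*\|^2=\Delta^2$. So (A1) holds with

$$\psi=T^2R^2,\qquad\kappa=Cd^2R^4\Lambda^5,\qquad\delta=Cd\|h-h^*\|^2.$$

Let $S$ be spanned by the Legendre coefficient vectors of the at most $r$ functions through which $x_k$ enters $f^*$. Then $E|(I-P_S)G|^2\le\Delta^2$.

Let $\Pi$ project onto the polynomials of degree less than $K_g$ in $x_k$, and let $V$ be the space returned by Procedure A. Lemma 3, with $\rho=r$ and $D=K_g$, gives

$$E\Big\|(\Pi-P_V)\prod_{l\in u\setminus\{k\}}(I-F_{l,g})f\Big\|^2\le C\Big\{d\Delta^2+\frac{rK_g+d^2R^8\Lambda^7}{n_g}\Big\},\tag{12}$$

where $u$ is the class of $k$ in a fresh coloring.

Since $K_g\ge m$, Jackson's inequality gives $\|(I-\Pi)f^*\|\le CK_g^{-m}\|\partial^mf^*/\partial x_k^m\|$. Thus $\|(I-\Pi)f\|^2\le2\Delta^2+CK_g^{-2m}$. Also $F_{k,g/2}\preccurlyeq(I-\Pi)+(\Pi-P_V)$. We may therefore replace $\Pi-P_V$ in (12) by $F_{k,g/2}$, and the right side by $\Gamma_g$.

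Finally, each $l\ne k$ belongs to $u$ independently with probability $1/g$. The average of $\prod_{l\in u\setminus\{k\}}(I-F_{l,g})$ over $u$ is thus $\prod_{l\ne k}(I-g^{-1}F_{l,g})$. This proves (6). □

**PROOF OF THEOREM 2.** We use Assouad's method, averaging over coordinates as in Arias-Castro, Candès and Davenport (2013). Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $\int\varphi=0$, $|\varphi|\le1$ and $|\varphi^{(m)}|\le1$. Put

$$K=\big\lceil\{\max(1,4\sigma^{-2})N/r\}^{1/(2m+1)}\big\rceil,\qquad a=r^{-m},\qquad\theta=K^{-m}.$$

The assumption on $N$ gives $d\theta\le a$. For signs $w=(w_{jki})$, define

$$f_w(\mathbf x)=\frac a3\sum_{j=1}^r\varphi(rx_1-j+1)\prod_{k=2}^d\Big\{1+\frac\theta a\sum_{i=1}^Kw_{jki}\,\varphi(Kx_k-i+1)\Big\}.$$

At each point at most one term in $j$ is nonzero, and any product of the factors in braces is at most $(1+1/d)^d<3$. Direct differentiation shows that $f_w\in\mathcal F(r,r)$.

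The $(d-1)rK$ functions $\chi_{jki}=\varphi(rx_1-j+1)\varphi(Kx_k-i+1)$ are orthogonal, with squared norm $\|\varphi\|^4/(rK)$. Moreover,

$$\langle f_w,\chi_{jki}\rangle=(\theta/3)w_{jki}\|\chi_{jki}\|^2.$$

Estimate $w_{jki}$ by the sign of $\langle\tilde f,\chi_{jki}\rangle$. By Bessel's inequality, each wrong sign contributes at least $c\theta^2/(rK)$ to $\|\tilde f-f_w\|^2$.

Flipping $w_{jki}$ changes $f_w$ by at most $2\theta$, and only on the support of $\chi_{jki}$. Let $N_{jki}$ count the design points in that support. By the chain rule, the Kullback–Leibler divergence between the two experiments is at most $2\theta^2E_wN_{jki}/\sigma^2$. Since $\sum N_{jki}\le(d-1)N$, its average over $w$ and $(j,k,i)$ is at most

$$2\theta^2N/(\sigma^2rK)\le1/2.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Hence, for uniform $w$, the expected fraction of wrong signs is at least $1/4$. The average risk is at least $c(d-1)\theta^2$, as required. □

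**PROOF OF THEOREM 3.** Choose a smooth $\varphi:[0,1]\to[0,1]$ which is symmetric about $1/2$, vanishes near $1/2$, and equals 1 when $|t-1/2|\ge1/(4d)$. This can be done with $|\varphi^{(m)}|\le1/a$, where $a=cd^{-m}\le1$. For $u\subset\{1,\dots,d\}$, put

$$w(\mathbf x)=a\prod_k\varphi(x_k),\qquad f_u(\mathbf x)=w(\mathbf x)\prod_{k\in u}\operatorname{sign}(x_k-1/2).$$

These $2^d$ functions are orthogonal, belong to $\mathcal F(1,1)$, and satisfy $\|f_u\|^2\ge a^2/2$.

(i) Given the design, a linear estimate lies in a fixed space $V$ of dimension at most $N$. By Bessel's inequality, $\sum_u\|P_Vf_u\|^2/\|f_u\|^2\le N\le2^{d-1}$. The risk averaged over $u$ is therefore at least $a^2/4$.

(ii) We convert noisy bits to normal responses, in the spirit of Brennan, Bresler and Huleihel (2018). Given $(\xi,b)$, draw $\mathbf x$ uniformly subject to $\operatorname{sign}(x_k-1/2)=\xi_k$ for all $k$. Draw $Y=|w(\mathbf x)+\varepsilon|$ with $\varepsilon\sim N(0,\sigma^2)$. Put $y=Ybb^*$, where $b^*$ is a conditionally independent sign with mean

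$$\min\{1,\,2\tanh(w(\mathbf x)Y/\sigma^2)\}.$$

Under (1) with $f=f_u$, the absolute response has the law of $Y$, and its sign has conditional mean $\tanh(w(\mathbf x)Y/\sigma^2)\prod_{k\in u}\xi_k$. Our simulation is thus exact unless $Y>\sigma^2/(2a)$, an event whose probability is exponentially small in $d$.

With polynomially many observations, the assumed estimate satisfies $\|\tilde f-f_u\|\le a/10$ with probability at least $0.9-o(1)$. Truncate it to $[-a,a]$. On this event, the reflection $x_k\mapsto1-x_k$ changes $\tilde f$ in norm by at least $1.2a$ if $k\in u$, and by at most $0.2a$ otherwise. Monte Carlo integration distinguishes these cases for all $k$ in polynomial time, with high probability. □
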